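# The Price of Strong Secrecy in Group Testing with Independently Randomized Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Secure Group Testing* (SGT), a decoder must identify $K$ defective items out of $N$ from non-adaptive pooled tests, while an eavesdropper who sees each outcome with probability $\delta$ should learn nothing about them. We study codes in which the items draw their tests independently, using private randomness, as in the construction of Cohen, Cohen and Gurewitz. The defective set is uniform, and $K=\lceil N^\theta\rceil$ for a fixed $0<\theta<1$.

For $\delta\to0$ with $\delta K=K^{\beta+o(1)}$, $0\le\beta\le1$, we prove that the number of tests such codes need for vanishing error and vanishing leakage is asymptotically

$$\max\Big\{K\log_2\frac NK+\min\{\beta,\tfrac12\}\,K\log_2K,\ \frac{K\log_2K}{\ln2}\Big\}.$$

We also find the threshold when $K^\lambda$ bits may leak, for every $0\le\lambda<1$. The converse holds for constant $\delta$ as well. As a result, the strong secrecy capacity of these codes is strictly smaller than their weak secrecy capacity whenever $\theta<\frac{2\ln2}{2+\ln2}\approx0.515$ and $0<\delta<\frac{\theta}{2-\theta}$. For constant $\delta$, we bound the strong secrecy capacity from both sides and determine its limit as $\delta\downarrow0$. The decoders use exhaustive search.

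## I. Introduction

Group Testing (GT) goes back to Dorfman's proposal to screen a population by testing pools of blood samples [1]. A pool is positive exactly when it contains a defective item. Without a secrecy constraint, the non-adaptive problem is well understood. For $K=\lceil N^\theta\rceil$, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [2] showed that the optimal number of tests is asymptotically $\max\{K\log(N/K),\,K\log K/\ln2\}$.

Test outcomes are often sensitive, and a party that sees only some of them may still learn a great deal. Cohen, Cohen and Gurewitz [3] modeled this party as the eavesdropper, Eve, of an erasure wiretap channel [4]. In their code, each item owns a public bin of possible rows of the testing matrix, and one row is drawn from each bin, privately and independently. For fixed $K$, they found that secrecy multiplies the number of tests by $1/(1-\delta)$, and that strong secrecy costs no more than weak secrecy. For growing $K$, they gave weakly secure codes without determining the sharp threshold. Adaptive and differentially private variants were studied in [5] and [6].

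Independence of the rows is essential in several applications proposed in [3]. When patients choose their own test tubes, or sensors choose their own time slots, nobody is in a position to coordinate the choices. In these settings $K$ may be large, and weak secrecy is then a poor guarantee: it allows Eve to learn the names of $\sqrt K$ defective items. It is therefore important to know whether strong secrecy remains free. It is free for a single sender [7], and strongly secure codes are known for multiple access channels with a fixed number of senders [8]. These results do not cover polynomially many senders, each conveying only $O(\log N)$ bits.

### Main Contribution

We show that, with independent rows and $K=\lceil N^\theta\rceil$, strong secrecy can cost a constant fraction of all the tests. We determine the cost to first order when $\delta\to0$ and $\delta K=K^{\beta+o(1)}$. Apart from the $\log(N/K)$ bits that identify it, each defective item must put about

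$$\log\min\{\delta K,\sqrt K\}$$

bits of its own randomness into the outcomes, and this much suffices. Thus, for small $\theta$, an eavesdropper who sees only $\sqrt K$ outcomes forces $\frac12K\log K$ additional tests. Seeing more costs nothing further, as long as $\delta\to0$.

The converse rests on a simple attack. Suppose an item joins each of about $M$ tests with probability about $1/M$. One such outcome reveals about $1/M^2$ bits on this item, and Eve sees one with probability about $\min\{1,\delta M\}$. Summing over the defective items gives a leakage of about $\min\{K/M^2,\delta K/M\}$. We make this precise for arbitrary row distributions. We then show that, in a reliable code, the resulting randomness must appear in the outcomes.

Matching the $\sqrt K$ term requires a new code. We split the items into slightly fewer than $\sqrt K$ blocks and use coset codes to make the items of a block indistinguishable to Eve. Only the number of defectives in each block can then leak. To hide it, each item occasionally adds a large random burst of dummy codewords.

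Several ingredients are adapted from earlier work. Coset coding against erasures is due to Ozarow and Wyner [9]. Hiding a count by noise that users generate independently is familiar from shuffle-model privacy, e.g., [10]. The rows are built on the near-constant tests-per-item design [11]. The reliability proof follows the division into distant and nearby candidates in [12], and the converse uses disguised items, as in [13].

Section II describes the model, and Section III states the results. The block code is analyzed in Section IV, and the converse is proved in Section V. Section VI treats other channels to Eve. Section VII analyzes plain binning, and Section VIII concludes. The Appendix proves the reliability lemma used for both codes.

## II. Problem Formulation

Fix $0<\theta<1$, let $K=\lceil N^\theta\rceil$, and let $N\to\infty$. Logarithms are in base 2, $h$ is the binary entropy function, $x^+=\max\{x,0\}$, and $L=\ln N$. We identify a binary vector with the set of its ones.

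The defective set $S$ is uniform over the $K$-subsets of $[N]$. Item $j$ joins a set $X_j\subseteq[T]$ of tests, called its *row*. The legitimate receiver, Bob, observes the set of positive tests,

$$Y=\bigcup_{j\in S}X_j .$$

Eve observes $Z=(E,\,Y\cap E)$, where $E$ contains each test with probability $\delta$, independently of everything else. The value of $\delta$ may depend on $N$.

**Definition 1.** A *local code* with $T$ tests consists of distributions $P_1,\dots,P_N$ on the subsets of $[T]$ and a decoder $\hat S(Y)$. The rows $X_j\sim P_j$ are independent of each other and of $S$. The distributions are public, and the realized rows are given to neither Bob nor Eve. The error probability and the leakage are

$$P_e=P(\hat S(Y)\ne S),\qquad \Lambda=I(S;Z).$$

A sequence of codes is *reliable* if $P_e\to0$, *weakly secure* if $\Lambda/T\to0$, and *strongly secure* if $\Lambda\to0$.

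**Remark 1.** The codes constructed in [3] are local, with $P_j$ uniform on a bin. The general formulation there also allows a mixer to correlate the rows. Our converse concerns local codes, with no restriction on the $P_j$. It extends to a limited amount of shared randomness (Remark 3).

## III. Main Results

For $\kappa\ge0$, define

$$T^*(\kappa)=\max\Big\{K\log\frac NK+\kappa K\log K,\ \frac{K\log K}{\ln 2}\Big\}.$$

We use one result from the GT literature [2, Theorem 1.1]. For every $\varepsilon>0$ and all large $N$, any fixed design with at most $(1-\varepsilon)T^*(0)$ tests has success probability less than $\varepsilon$, under any decoder. Conditioning on the rows, every reliable sequence of local codes therefore satisfies

$$T\ge(1-o(1))\,T^*(0).\tag{1}$$

### A. Direct (Sufficiency)

**Theorem 1.** For every $0\le\lambda<1$ and $\varepsilon>0$, there is a constant $\delta_0=\delta_0(\theta,\lambda,\varepsilon)>0$ with the following property. If $\delta\le\delta_0$, there is a reliable sequence of local codes with

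$$T\le(1+\varepsilon)\,T^*\!\Big(\frac{1-\lambda}2\Big)\qquad\text{and}\qquad\Lambda=o(K^\lambda).$$

The case $\lambda=0$ is strong secrecy. The proof is in Section IV. The next theorem covers eavesdroppers who see very few tests, and also every constant $\delta<1$. It is proved in Section VII.

**Theorem 2.** For every $\varepsilon>0$, there are reliable sequences of local codes with the following parameters.

(a) If $\delta\to0$ and $\delta K\le K^{\beta+o(1)}$, where $0\le\beta\le1$, then for any $0\le\lambda<1$ one can have $T\le(1+\varepsilon)T^*((\beta-\lambda)^+)$ and $\Lambda=o(K^\lambda)$.

(b) If $0<\delta<1$ is fixed, one can have weak secrecy with

$$T\le(1+\varepsilon)\max\Big\{\frac{K\log(N/K)}{1-\delta},\ \frac{K\log K}{\ln2}\Big\}.$$

(c) If $0<\delta<1$ is fixed, one can have strong secrecy with

$$T\le(1+\varepsilon)\max\Big\{\frac{K\log(N/K)}{1-\delta},\ \frac{K\log K}{\ln2},\ \frac{K\log N}{1-\ln(1+\delta)}\Big\}.$$

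### B. Converse (Necessity)

**Theorem 3.** For any $\delta=\delta_N\in(0,1]$, every reliable sequence of local codes satisfies

$$T\ge(1-o(1))\,K\left(\log\frac NK+\Big(\log\min\Big\{\frac{\delta K}{1+\Lambda},\sqrt{\frac{K}{1+\Lambda}}\Big\}\Big)^{\!+}\right).$$

The proof is in Section V. Theorems 1, 2(a) and 3, together with (1), give our main result.

**Theorem 4 (Sharp threshold).** Let $\delta\to0$ with $\delta K=K^{\beta+o(1)}$, where $0\le\beta\le1$. Let $0\le\lambda<1$ and

$$\kappa=\Big(\min\Big\{\beta-\lambda,\ \frac{1-\lambda}2\Big\}\Big)^{+}.$$

For every $\varepsilon>0$, there is a reliable sequence of local codes with $\Lambda=o(K^\lambda)$ and $T\le(1+\varepsilon)T^*(\kappa)$. Every reliable sequence of local codes with $\Lambda\le K^{\lambda+o(1)}$ has $T\ge(1-o(1))T^*(\kappa)$.

### C. Secrecy Capacity of Local Codes

For fixed $\delta$, let $C_{\rm weak}$ and $C_{\rm strong}$ be the suprema of $\liminf\log\binom NK/T$ over reliable sequences of local codes that are weakly and strongly secure, respectively. Write $c_\theta=\frac{1-\theta}{\theta}\ln2$.

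**Corollary 1.** For every fixed $0<\delta<1$, we have $C_{\rm weak}=\min\{1-\delta,c_\theta\}$ and

$$\min\{C_{\rm weak},\,(1-\theta)(1-\ln(1+\delta))\}\ \le\ C_{\rm strong}\ \le\ \min\Big\{C_{\rm weak},\,\frac{1-\theta}{1-\theta/2}\Big\}.$$

Moreover,

$$\lim_{\delta\downarrow0}C_{\rm strong}=\min\Big\{\frac{1-\theta}{1-\theta/2},\,c_\theta\Big\}.$$

In particular, $C_{\rm strong}<C_{\rm weak}$ whenever $\theta<\frac{2\ln2}{2+\ln2}$ and $0<\delta<\frac\theta{2-\theta}$.

*Proof.* As in [3], Fano's inequality gives

$$(1-o(1))\log\binom NK\le I(S;Y)\le\Lambda+H(Y|Z)\le\Lambda+(1-\delta)T.$$

With (1) and Theorem 2(b), this determines $C_{\rm weak}$. Theorems 2(c) and 3 give the bounds on $C_{\rm strong}$. Theorem 1 with $\lambda=0$ shows that the upper bound is attained in the limit. ∎

For example, take $\theta=0.4$ and $\delta=0.1$. Then $C_{\rm weak}=0.9$, while $C_{\rm strong}\le0.75$. By Theorem 3, every reliable sequence of local codes whose rate tends to $0.9$ leaks at least $K^{2/3-o(1)}$ bits.

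## IV. Code Construction and a Proof for Theorem 1

Both of our codes use rows of the following form. A *block* of $n$ tests is divided into *cells* of $q$ tests, where $q$ is a power of 2. The tests of each cell are indexed by $\mathbb F_q$. A *template* is a sequence of $\Delta$ cells, and a *word* is a vector in $\mathbb F_q^\Delta$. A *codeword* consists of a template and a word. For each $l\le\Delta$, its row contains the test that the $l$-th letter selects in the $l$-th cell.

Assume $\varepsilon<1$. We choose, in this order, a small constant $\gamma\in(0,\theta/2)$, a large constant $q$, a small constant $\gamma'>0$, and $\delta_0$. Set

$$\Delta=\Big\lfloor\frac{(1+\varepsilon)\ln2}{K}\,T^*\!\Big(\frac{1-\lambda}{2}\Big)\Big\rfloor,\quad B=\lceil K^{\frac{1+\lambda}2}N^{-\gamma}\rceil,\quad K_0=\frac KB,\quad n=q\Big\lfloor\frac{K_0\Delta}{q\ln2}\Big\rfloor .$$

Divide the items as evenly as possible among $B$ blocks, each with its own $n$ tests. Then $T=Bn$ satisfies the bound in the theorem.

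**1) Codebook Generation.** Each block receives $M_0=\lceil K_0N^\gamma\rceil$ independent uniform templates. Its *identities* are its items and $K$ additional dummy names. A *label* is a pair consisting of an identity and a template index.

Let $\ell=\lfloor\gamma\log N/\log q\rfloor$ and $d=\lfloor\gamma'\Delta\rfloor$. For each label, independently draw a uniform $v\in\mathbb F_q^\Delta$ and a matrix $G\in\mathbb F_q^{\ell\times\Delta}$, uniform among the matrices in which every $d$ columns are linearly independent. The label has $q^\ell$ codewords. They share its template, and their words are $v+rG$, $r\in\mathbb F_q^\ell$.

For small $\gamma'$, at most $2^{\Delta h(\gamma')}q^d\le q^\ell/2$ nonzero vectors have weight at most $d$. Each lies in the kernel of an unrestricted uniform matrix with probability $q^{-\ell}$. Hence at least half of all matrices qualify.

**2) Testing.** Each item chooses a uniform template index and a uniform $r$, and takes the corresponding codeword of its own identity.

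The item also draws a Poisson number of *bursts*, with mean $\pi=L^2/K_0$. Let $g=\lceil K_0/L^3\rceil$ and $\sigma=g/L$. For each burst, it draws an integer $W$ with

$$P(W=w)\propto e^{-(w-g)^2/(2\sigma^2)},\qquad w\in\mathbb Z,$$

and clips it to $[0,2g]$. It then takes that many further codewords, each with a uniform dummy identity, template index and $r$. All choices are independent. The row of the item is the union of the rows of all the codewords it has taken. For a fixed codebook, this is a local code.

**3) Decoding at the Legitimate Receiver.** In each block, Bob finds a smallest set of codewords with distinct labels whose rows cover exactly the positive tests. He outputs the non-dummy identities in these sets.

### A. Reliability

The following lemma is proved in the Appendix. Sets of codewords are specified by their indices.

**Lemma 1.** Fix $0<\varepsilon'<1$ and an integer $m\ge1$. The following holds for every sufficiently large constant $q$. Let $N^{\Omega(1)}\le K_0\le K$, $\Delta=O(L)$ and $n=(1+o(1))K_0\Delta/\ln2$. Consider a random codebook with $\Gamma$ codewords on one block, where

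$$\Delta\ge(1+\varepsilon')\log K,\qquad \frac{\Delta}{\ln2}\ge(1+\varepsilon')\log\frac{\Gamma}{K_0}.\tag{2}$$

Fix a set $\mathcal A$ of $k=(1+o(1))K_0$ codewords and a family of *candidate* sets. Assume the following.

1. The codewords are assigned in a fixed way to independent uniform templates, and no template serves more than $m$ members of $\mathcal A$.
2. The words of $\mathcal A$ are independent and uniform, and independent of the templates.
3. For every candidate $\mathcal A'$, given the templates and the words of $\mathcal A$, the joint mass function of the words of $\mathcal A'\setminus\mathcal A$ is at most $2^{|\mathcal A'\setminus\mathcal A|}$ times the uniform one.

Then, with probability $1-o(K_0/K)$, no candidate $\mathcal A'\ne\mathcal A$ with $|\mathcal A'|\le k$ has the same union of rows as $\mathcal A$.

Call a codeword *active* if a defective item took it. Let $k_b$ be the number of defectives in block $b$, and let $A_b$ be the number of active codewords there, counted with multiplicity.

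Except with probability $N^{-\omega(1)}$, every block has $|k_b-K_0|\le K_0/L$, and its defectives draw between $1$ and $2L^2$ bursts in total. In that case $A_b=(1+O(1/L))K_0$. The probability that two active codewords share a label is then at most $B(2K_0)^2/(KM_0)=o(1)$. For $m=\lceil2/\gamma\rceil$, the probability that some template is used more than $m$ times is at most $BM_0(2K_0/M_0)^{m+1}=o(1)$.

Condition on $S$ and on choices of the items that avoid these events. They are independent of the codebook. Let $\mathcal A$ be the active set of a block, and let the candidates be the sets with distinct labels. Assumptions 1 and 2 hold. Since the offsets $v$ are uniform, the active words are also independent of the matrices $G$.

To check Assumption 3, consider a codeword of $\mathcal A'\setminus\mathcal A$. If its label is inactive, its word is uniform. Otherwise, its word is an active word plus $(r'-r)G$ with $r'\ne r$. This would be uniform for an unrestricted $G$, so its mass function is at most twice the uniform one. Distinct labels are independent, and the assumption follows.

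Finally, $\Gamma\le(\lceil N/B\rceil+K)M_0N^\gamma$, so

$$\log\frac\Gamma{K_0}\le\frac1K\,T^*\!\Big(\frac{1-\lambda}2\Big)+3\gamma\log N+O(1).$$

For small $\gamma$, condition (2) holds with $\varepsilon'=\varepsilon/2$. Choose $q$ according to Lemma 1. A union bound over the $B=K/K_0$ blocks shows that the error probability, averaged over the codebook, tends to zero.

### B. Information Leakage at the Eavesdropper

We first reduce the leakage to the information in the counts $A_b$, and then bound that information.

*Step 1.* Call a template *exposed* if more than $d$ of its entries are cells that meet $E$. Except with probability $N^{-\omega(1)}$, the set $E$ contains at most $2\delta_0n$ tests of each block. Given such an $E$, some template is exposed with probability at most

$$BM_0\,2^\Delta(2q\delta_0)^d.$$

Here $BM_02^\Delta=N^{O(1)}$ and $d=\Omega(L)$. The bound is therefore at most $N^{-2}$ for a small constant $\delta_0$. Since the leakage never exceeds $T\le N$, these events contribute $o(1)$ to its average.

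Now fix a codebook and a set $E$ with no exposed template. Given the template of an active codeword, the intersection of its row with $E$ is determined by at most $d$ letters. These letters are uniform, because $r$ is uniform and the relevant columns of $G$ are independent. So, given $S$ and the burst sizes, the intersections in a block are i.i.d., with a law that does not depend on the identities. It follows that

$$S\ \to\ (A_1,\dots,A_B)\ \to\ Y\cap E$$

is a Markov chain. Given $S$, the $A_b$ are independent, and the law of $A_b$ depends only on $k_b$. Hence, averaging over the codebook,

$$\mathbb E\Lambda\le\sum_{b=1}^BI(k_b;A_b)+o(1).\tag{3}$$

*Step 2.* Fix a block and drop its index. Given $k$, the number $F$ of bursts drawn by its defectives is Poisson with mean $k\pi$. Let

$$\tilde A=k+W_1+\dots+W_{\max\{F,1\}},$$

where the $W_i$ are not clipped. Each $W_i$ leaves $[0,2g]$ with probability $O(\sigma e^{-L^2/2})$, so $p=P(A\ne\tilde A)=N^{-\omega(1)}$. Revealing whether $A=\tilde A$ gives

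$$I(k;A)\le I(k;\tilde A)+h(p)+p\log(K+1)=I(k;\tilde A)+N^{-\omega(1)}.$$

In nats, $D(\mathrm{Poi}(a)\|\mathrm{Poi}(a'))\le(a-a')^2/a'$. Also, $D(W+a\|W)=a^2/(2\sigma^2)$ for every integer $a$, since $\mathbb EW=g$. Put $k^*=\lceil\mathbb Ek\rceil$. The chain rule and data processing give

$$I(k;\tilde A)\le\mathbb E\,D\big(P_{F,\tilde A|k}\,\big\|\,P_{F,\tilde A|k^*}\big)\le\mathbb E(k-k^*)^2\Big(\frac{\pi}{k^*}+\frac1{2\sigma^2}\Big)=O\Big(\frac{L^8}{K_0}\Big),$$

because $k$ is hypergeometric with variance $O(K_0)$. By (3),

$$\mathbb E\Lambda=O(L^8B/K_0)+o(1)=O(L^8K^\lambda N^{-2\gamma})+o(1)=o(K^\lambda).$$

By Markov's inequality, some codebook has both its error probability and its leakage at most three times their averages. This proves Theorem 1. ∎

## V. Converse (Necessity)

Theorem 3 is immediate when $T>K\log N$, so we assume $T=O(KL)$. We also take $N$ large enough that $2\le K\le N/4$ and $T\le N$.

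We use Maclaurin's inequality in the following form. If numbers $a_j\in[0,1]$ have average $\bar a$, and $R$ is a uniform $k$-subset of their indices, then

$$\mathbb E\prod_{j\in R}(1-a_j)\le(1-\bar a)^k.\tag{4}$$

Let $p_{jt}=P(t\in X_j)$ and $\nu_t=\frac KN\sum_jp_{jt}$. Let $u_{jt}$ be the probability, given $j\in S$, that no other defective joins test $t$. A uniform $(K-1)$-set avoids $j$ with probability at least $1/2$, so (4) gives

$$u_{jt}\le2e^{-\nu_t/2}.\tag{5}$$

The key quantity is

$$\rho_j=\sum_tu_{jt}\,p_{jt}^2 .$$

It is the expected number of tests that belong to two independent draws of the row of $j$ and to no other defective row. The first lemma shows that secrecy makes it small.

**Lemma 2.** Let $\bar D=(\Lambda+\log(N+1))/K$. All but an $O(1/L)$ fraction of the items satisfy

$$\rho_j=O(L^3)\big(\bar D/\delta+\sqrt{\bar D}\big).\tag{6}$$

*Proof.* Let $D_j=D(P_{Z|j\in S}\|P_Z)$. Since $Nh(K/N)\le\log\binom NK+\log(N+1)$,

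$$\frac KN\sum_jD_j\le\sum_jI(\mathbf 1_{j\in S};Z)\le Nh(K/N)-H(S|Z)\le K\bar D.$$

Thus the average of $D_j$ is at most $\bar D$. The average of $w_j=\sum_tp_{jt}e^{-\nu_t/4}$ is $\frac1K\sum_t\nu_te^{-\nu_t/4}\le2T/K$. So all but an $O(1/L)$ fraction of the items have $D_j\le L\bar D$ and $w_j\le L^2$. Fix such an item, and write $x_t=u_{jt}p_{jt}^2$.

Call a test $t$ *telling* if $p_{jt}\ge8\nu_t/K$. For such a test, abbreviate $u=u_{jt}$ and $p=p_{jt}$. Given $j\notin S$, the defective set is obtained by adding a random item to a uniform $(K-1)$-subset of $[N]\setminus\{j\}$. Hence

$$P(t\notin Y\mid j\notin S)\ge u\Big(1-\frac{\sum_ip_{it}}{N-K}\Big)\ge u\Big(1-\frac p4\Big).$$

Since $K/N\le1/4$, we obtain

$$P(t\notin Y\mid j\in S)=u(1-p),\qquad P(t\notin Y)\ge u(1-p/2).\tag{7}$$

Divergence is at least $\sum(\sqrt P-\sqrt Q)^2$. The divergence between these two laws of the $t$-th outcome is therefore at least $u(\sqrt{1-p/2}-\sqrt{1-p})^2\ge x_t/16$.

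The set $E$ is independent of $(S,Y)$. Applying data processing separately for each $E$, with an empty maximum equal to zero, we get

$$\mathbb E\max\{x_t:\ t\in E\text{ telling}\}\le16D_j\le\mu,\qquad\text{where }\mu=16L\bar D.$$

Let $\mathcal H$ be the set of telling tests with $x_t>2\mu$. By Markov's inequality, $P(E\cap\mathcal H=\emptyset)\ge1/2$. Thus $P(E\cap\mathcal H=\{t\})\ge\delta/2$ for each $t\in\mathcal H$, and so $\sum_{t\in\mathcal H}x_t\le2\mu/\delta$.

By (5), every other telling test has $x_t\le\sqrt{2\mu x_t}\le2\sqrt\mu\,p_{jt}e^{-\nu_t/4}$. A test that is not telling has

$$x_t\le\frac{16\nu_t}Kp_{jt}e^{-\nu_t/2}\le\frac{32}Kp_{jt}e^{-\nu_t/4}.$$

Altogether, $\rho_j\le2\mu/\delta+(2\sqrt\mu+32/K)w_j$, which implies (6). ∎

The second lemma shows that, in a reliable code, a fresh row rarely lies inside the positive tests. Let $\mathcal T=\{t:\nu_t\le6L\}$, and call a row $x$ *light* if $|x\cap\mathcal T|\le L^3$. The row of a uniform item contains $\frac1K\sum_{t\in\mathcal T}\nu_t=O(L^2)$ tests of $\mathcal T$ on average. It is therefore light with probability $1-O(1/L)$. Define

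$$\phi(y,R)=\frac1N\sum_{j\notin R}P_j\{x:\ x\text{ is light and }x\subseteq y\}.$$

This function increases with $y$ and decreases with $R$.

**Lemma 3.** For a reliable sequence, $\phi(Y,S)\le L^5/K$ with probability $1-o(1)$.

*Proof.* List the defectives in a uniformly random order. Call a defective *disguised* if its row is contained in the union of the other defective rows. If the $i$-th defective is disguised and decoding succeeds, then the decoder finds it from the other $K-1$ rows. Given those items and their rows, however, it is uniform over $N-K+1$ items. Hence

$$P(\text{some defective is disguised})\le P_e+\frac K{N-K+1}=o(1).\tag{8}$$

Let $s=\lfloor K/L^4\rfloor$. Let $S'$ consist of the first $K-s$ defectives, and let $Y'$ be the union of their rows. Suppose $\phi(Y',S')>L^5/(2K)$. By (4), one of the last $s$ rows then lies in $Y'$ with conditional probability at least $1-e^{-L/3}$. In view of (8), we must have $\phi(Y',S')\le L^5/(2K)$ with probability $1-o(1)$.

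It remains to compare $Y$ with $Y'$. Condition on $S$ and its rows, leaving the order random. For each light $x\subseteq Y$, fix at most $L^3$ defective rows that cover $x\cap\mathcal T$. One of them is among the last $s$ with probability at most $L^3s/K\le1/L$. By Markov's inequality, with probability at least $1-2/L$, the rows with $x\cap\mathcal T\subseteq Y'$ carry at least half of the sum defining $\phi(Y,S)$.

By (4), every test outside $\mathcal T$ belongs to $Y'$, except with unconditional probability at most $TN^{-3}$. So $\phi(Y,S)\le2\phi(Y',S)\le2\phi(Y',S')$ with probability $1-o(1)$. ∎

*Proof of Theorem 3.* By Fano's inequality,

$$T\ge H(Y)=I(S;Y)+H(Y|S)\ge(1-o(1))K\log\frac NK+H(Y|S).\tag{9}$$

Let $J$ be a uniform member of $S$, let $X=X_J$, and let $X'$ be a fresh draw from $P_J$. Given $S$, the defective rows are independent and determine $Y$. Therefore

$$H(Y|S)\ge K\,I(X;Y|J,S)=K\,D(P_{J,S,X,Y}\|P_{J,S,X',Y}).\tag{10}$$

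Consider the event that $J$ satisfies (6), that $\phi(Y,S)\le L^5/K$, and that the row under consideration is light and contained in $Y$. By Lemmas 2 and 3, its probability with the row $X$ is $a_1=1-o(1)$. We bound its probability $a_0$ with the row $X'$. Let $U$ be the union of the rows of $S\setminus\{J\}$.

First consider the case $X'\subseteq U$. The event then implies

$$\phi(U,S\setminus\{J\})\le L^5/K+1/N.$$

Given $U$ and $S\setminus\{J\}$, the item $J$ is uniform over the remaining $N-K+1$ items. So this case contributes at most $\frac N{N-K+1}\big(\frac{L^5}K+\frac1N\big)\le\frac{3L^5}K$.

Otherwise, $X'$ meets $X\setminus U$. Given $J=j$, this has probability at most $\rho_j$. Combining the two cases with (6),

$$a_0=O(L^5)\Big(\frac{1+\Lambda}{\delta K}+\sqrt{\frac{1+\Lambda}K}\Big).$$

By data processing, the divergence in (10) is at least $a_1\log(1/a_0)-1$. It is also nonnegative. Substituting in (9), and using $\log L=o(\log(N/K))$, completes the proof. ∎

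**Remark 2 (Bin size).** If $P_j$ is uniform on a bin of $M$ rows, then

$$\rho_j\ge\frac1M\sum_tu_{jt}p_{jt}\ge\frac1MP(j\text{ is not disguised}\mid j\in S).$$

By (8) and Lemma 2, a reliable and strongly secure code of this form, with fixed $\delta>0$ and $T=O(KL)$, needs $M\ge K^{1/2-o(1)}$. The strong secrecy argument in [3, Section VIII] is phrased for arbitrary $K$ and uses $M=2^{(\delta+\epsilon')T/K}$. Its conclusion therefore cannot hold for such reliable codes when $K=\lceil N^\theta\rceil$ and $\delta+\epsilon'$ is sufficiently small. This does not contradict the statements of [3] for fixed $K$.

**Remark 3 (Shared randomness).** Suppose the rows are independent only given a seed $V$, which is independent of $S$, hidden from Eve, and possibly known to Bob. Then $I(S;Z|V)\le\Lambda+H(V)$. Some value of the seed gives a local code with error at most $3P_e$ and leakage at most $3(\Lambda+H(V))$. So Theorem 3 holds with $\Lambda+H(V)$ in place of $\Lambda$. In particular, a secret key of $K^{o(1)}$ bits does not lower the threshold in Theorem 4.

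## VI. Noisy Observation at the Eavesdropper

The gap is not specific to erasures.

**Theorem 5.** Suppose Eve observes every outcome through a fixed discrete memoryless channel, whose two output distributions have total variation distance $\delta\in(0,1)$. Then, for local codes,

$$C_{\rm weak}\ge\min\{1-\delta,c_\theta\},\qquad C_{\rm strong}\le\min\Big\{\frac{1-\theta}{1-\theta/2},c_\theta\Big\}.$$

Moreover, $C_{\rm strong}$ tends to this upper bound as $\delta\downarrow0$, uniformly over such channels.

*Proof.* The two output distributions have a common part of mass $1-\delta$. The channel is therefore a degraded version of the erasure channel of Section II, and Theorems 1 and 2 apply to it.

In the converse, only Lemma 2 used the form of Eve's channel. For a telling test, (7) and Pinsker's inequality give $u_{jt}p_{jt}\le\sqrt{2D_j}/\delta$. All but an $O(1/L)$ fraction of the items also have $\sum_{t\in\mathcal T}p_{jt}\le L^3$. For these items, the telling tests in $\mathcal T$ contribute at most $L^3\sqrt{2L\bar D}/\delta$ to $\rho_j$. By (5), the tests outside $\mathcal T$ contribute at most $2TN^{-3}$. The remaining tests are bounded as before. Thus $\rho_j=O(L^4\sqrt{\bar D})$, and the rest of Section V is unchanged. ∎

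## VII. Plain Binning and a Proof for Theorem 2

We use the binning of [3] with the rows of [11]. There is one block, with $T=q\lfloor K\Delta/(q\ln2)\rfloor$ tests. Each item has a bin of $M$ codewords and selects one uniformly. Every codeword has its own independent uniform template and word. Its row is thus obtained by throwing $\Delta$ balls independently into the $T$ tests. Bob finds a smallest set of codewords whose union is $Y$.

By Lemma 1, with $K_0=K$, $m=1$ and $\Gamma=NM$, the average error probability vanishes whenever (2) holds.

To bound the leakage, we use a resolvability argument (see [14]). Fix $E$ with $f=|E|/T<1$. Let $\Lambda_E$ be $I(S;Y\cap E)$ in nats, averaged over the codebook. Let $\Pi$ be the law on the subsets of $E$ that omits each test independently with probability $\omega=e^{-K\Delta/T}\in[1/3,1/2]$.

Two independent selections from the bins of $S$ agree in exactly $i$ bins with probability $b_i=\binom KiM^{-i}(1-1/M)^{K-i}$. Let $O,O'\subseteq E$ be the resulting observations, and define

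$$c_i=\mathbb E\big[\mathbf 1\{O=O'\}/\Pi(O)\ \big|\ i\text{ agreements}\big].$$

**Lemma 4.** With $\alpha=i/K$,

$$c_i\le(1-f)^{-3}\min\big\{e^{f\Delta i},\ e^{4\alpha^2T}(1+f)^{\Delta i}\big\}.$$

*Proof.* We start with a standard comparison. When $a$ balls are thrown, the joint law of the loads in $E$ is pointwise at most $(1-f)^{-1}$ times that of independent Poisson loads with mean $a/T$. Indeed, if $x$ balls land in $E$, the logarithm of the ratio is

$$a\ln(1-f)+af+\sum_{j=0}^{x-1}\ln\frac{1-j/a}{1-f}.$$

The summands decrease in $j$ and change sign at $af$. Their sum is at most $-\ln(1-f)$ plus the integral over $[0,af]$. That integral equals $-a\ln(1-f)-af$, which proves the comparison.

Apply it to the shared balls and to the two groups of unshared balls. The tests become independent, and each test of $E$ contributes the factor

$$\frac{\omega^{2-\alpha}}\omega+\frac{1-2\omega+\omega^{2-\alpha}}{1-\omega}=1+\frac\omega{1-\omega}(\omega^{-\alpha}-1)\le\omega^{-\alpha}.$$

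This gives the first bound.

For the second, apply the comparison only to the unshared balls. A test hit by a shared ball contributes $1/(1-\omega)\le2$. Any other test contributes $1+\frac\omega{1-\omega}(\omega^{-\alpha}-1)^2\le1+4\alpha^2$. Each of the $\Delta i$ shared balls lands in $E$ with probability $f$, so the expected product of the factors 2 is at most $(1+f)^{\Delta i}$. ∎

Let $Q$ be the law of $O$ given $S$ and the codebook. Jensen's inequality and Lemma 4 give

$$\Lambda_E\le\mathbb E\ln\frac{Q(O)}{\Pi(O)}\le\ln\sum_ib_ic_i\le3\ln\frac1{1-f}+\frac{K(e^{f\Delta}-1)}M.\tag{11}$$

For part (c), compare instead with $\bar Q=\mathbb EQ$, the law produced by $K\Delta$ independent balls. Write $Q(O)$ as an average over a second selection. Condition on $S$, on the actual selection and on its rows. The selections with no agreement contribute at most $\bar Q(O)$ to the conditional mean of $Q(O)$. Denote the remaining contribution by $\Psi$. Using Jensen's inequality, $\ln(1+x)\le\sqrt x$ and Cauchy–Schwarz,

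$$\Lambda_E\le\mathbb E\ln\Big(1+\frac{\Psi}{\bar Q(O)}\Big)\le\Big(\mathbb E\frac{\Psi}{\Pi(O)}\ \mathbb E\frac{\Pi(O)}{\bar Q(O)}\Big)^{1/2}\le\Big(\sum_{i\ge1}b_ic_i\Big)^{1/2}.\tag{12}$$

The last step uses that $O$ has marginal law $\bar Q$.

We now choose the parameters. In each part, let $\Delta=\lfloor T'\ln2/K\rfloor$, where $T'$ is the claimed upper bound on $T$. For a small constant $\gamma>0$, let $M=\lceil N^\gamma M'\rceil$, where

$$M'=K^{(\beta-\lambda)^+}\ \text{in (a)},\qquad M'=e^{\delta\Delta}\ \text{in (b)},\qquad M'=\max\{e^{\delta\Delta},K(1+\delta)^\Delta\}\ \text{in (c)}.$$

With $\tau=\Delta/\ln2$, we have $\log e^{\delta\Delta}=\delta\tau$ and $\log(1+\delta)^\Delta=\tau\ln(1+\delta)$. In each part, the definition of $T'$ therefore gives $\log(NM'/K)\le(1-\Omega(1))\tau$. So (2) holds for small enough $\gamma$ and $\varepsilon'$.

The event $f>\delta+1/L$ has probability at most $e^{-2T/L^2}$ and contributes $o(1)$ to the leakage. We may thus assume $f\le\delta+1/L$.

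(a) Here $e^{f\Delta}-1\le fN^{o(1)}$ and $\mathbb Ef=\delta$. By (11), the average leakage is at most $o(1)+\delta KN^{o(1)}/M=o(K^\lambda)$.

(b) Here $e^{f\Delta}=O(e^{\delta\Delta})$. By (11), the average leakage is $O(1+KN^{-\gamma})=o(T)$.

(c) For $1\le i\le K/\sqrt L$, use $b_i\le(K/M)^i$ and the second bound of Lemma 4, in which $4\alpha^2T=O(i\sqrt L)$. For larger $i$, use $b_i\le(e\sqrt L/M)^i$ and the first bound. In both ranges, $b_ic_i\le N^{-(\gamma-o(1))i}$. By (12), the average leakage tends to zero.

Selecting a codebook by Markov's inequality completes the proof of Theorem 2. ∎

## VIII. Conclusions

For independently randomized items and $K=\lceil N^\theta\rceil$, we found the first-order tradeoff between the number of tests and the leakage exponent when $\delta\to0$ and $\delta K=K^{\beta+o(1)}$. Strong secrecy adds $\min\{\beta,1/2\}K\log K$ tests to the counting bound. The same converse separates the weak and strong secrecy capacities of local codes on an explicit range of $\theta$ and constant $\delta$.

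Two questions remain open. For constant $\delta$, we have not determined the strong secrecy capacity where the bounds of Corollary 1 differ. We have also not shown that the threshold of Theorem 4 can be reached with polynomial-time decoding.

## Appendix: Proof of Lemma 1

Choose the following constants, in order:

- $\eta\in(0,1/4)$ with $(1-2\eta)\log\frac1{1/2+2\eta}-h(2\eta)\ge\frac1{1+\varepsilon'/2}$;
- $\zeta$, a power of $1/2$, with $(2\zeta m)^{\eta/2}\le2^{-8}$;
- $\alpha_0>0$ with $(\alpha_0/\zeta)^{\eta/(4m)}\le2^{-4}$;
- $\xi=\min\{\eta,\alpha_0\varepsilon'/4\}$.

Take $q\ge\max\{1/\zeta,m/\eta\}$, and large enough for Step 1.

For $I\subseteq\mathcal A$, write $i=|I|$ and $\alpha=i/k$. Let $Y_I$ be the union of the rows of $\mathcal A\setminus I$, and let $Y=Y_\emptyset$. A candidate $\mathcal A'\ne\mathcal A$ with $|\mathcal A'|\le k$ removes a nonempty set $I$ from $\mathcal A$ and adds at most $i$ *new* codewords.

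*Step 1: Occupancy of the cells.* For a cell $c$, let $a_c=|c\setminus Y_I|$ and $b_c=|c\setminus Y|$. Suppose template $u$ serves $m_u\le m$ members of $\mathcal A\setminus I$. For $r\in\{1,2\}$, any $r$ given tests of $c$ all lie outside $Y_I$ with probability

$$\prod_u\Big(1-\frac qn\big(1-(1-r/q)^{m_u}\big)\Big)^\Delta=2^{r(\alpha-1)}+O(m/q)+o(1).$$

Hence $\mathbb E(a_c/q-2^{\alpha-1})^2=O(m/q)+o(1)$, uniformly in $I$. The case $I=\emptyset$ gives the same estimate for $b_c/q-1/2$.

We have $\log\binom ab\ge a\,h(b/a)-\log(q+1)$ for $b\le a\le q$, and $x\,h(y/x)$ is uniformly continuous on $0\le y\le x\le1$. So, for large $q$ and $N$,

$$\mathbb E\log\binom{a_c}{b_c}\ge q\big(2^{\alpha-1}h(2^{-\alpha})-\xi/2\big)\ge q(\alpha-\xi/2),$$

and $\mathbb E|Y|\le(1/2+\xi/2)n$. The inequality $2^{\alpha-1}h(2^{-\alpha})\ge\alpha$ is the limiting form of [3, Claim 1]. With $x=2^\alpha-1$, it reads $x\ln(1/x)\ge(1-x)\ln(1+x)$, and $x(1-x)$ lies between the two sides.

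The rows of $\mathcal A$ depend on at most $2k\Delta=O(n)$ independent template entries and letters. Changing one of them affects at most two cells. There are $2^k=2^{o(n)}$ sets $I$. By McDiarmid's inequality and a union bound, with probability $1-e^{-\Omega(n)}$,

$$|Y|\le(\tfrac12+\xi)n\qquad\text{and}\qquad\sum_c\log\binom{a_c}{b_c}\ge(\alpha-\xi)n\quad\text{for all }I.\tag{13}$$

*Step 2: Private tests.* A test is *private* to a member of $\mathcal A$ if it lies in that member's row and in no other row of $\mathcal A$. Fix a member, and let $I$ consist of all members with the same template. Condition on $Y_I$, which is independent of this template and of the words of $I$. Assume $|Y_I|\le(1/2+\xi)n$, as implied by (13).

Call a coordinate *bad* if the member's test at that coordinate lies in $Y_I$, or if another member of $I$ has the same letter there. The coordinates are bad independently, each with probability at most $1/2+\xi+m/q\le1/2+2\eta$. The probability that at most $2\eta\Delta$ coordinates are not bad is at most

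$$2^{\Delta h(2\eta)}(\tfrac12+2\eta)^{(1-2\eta)\Delta}\le2^{-\Delta/(1+\varepsilon'/2)}=o(1/K).$$

The probability that more than $\eta\Delta$ coordinates share their cell with another coordinate of the template is at most $2^\Delta(q\Delta/n)^{\eta\Delta/2}=N^{-\omega(1)}$. Coordinates of neither kind give distinct private tests. So, with probability $1-o(K_0/K)$, every member of $\mathcal A$ has at least $\eta\Delta$ private tests.

*Step 3: Expansion.* Fix $I$ with $1\le i\le\alpha_0k$. Reveal the at most $i\Delta$ entries of its distinct templates one at a time. Call an entry *late* if its cell has already received at least $\zeta q$ entries. At most $i\Delta/(\zeta q)$ cells can be in this state. Each entry is therefore late with conditional probability at most $i\Delta/(\zeta n)\le\alpha_0/\zeta$.

The probability of at least $\eta i\Delta/(4m)$ late entries is at most

$$2^{i\Delta}(\alpha_0/\zeta)^{\eta i\Delta/(4m)}\le2^{-3i\Delta}.$$

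There are at most $k^i\le2^{i\Delta}$ sets of size $i$. With probability $1-o(1/K)$, this event occurs for no such $I$.

Call a cell *crowded* if it receives more than $2\zeta q$ entries. At least half of the entries in a crowded cell are late, and each entry accounts for at most $m$ tests. So the crowded cells contain at most $\eta i\Delta/2$ tests from the rows of $I$. By Step 2, at least $\eta i\Delta/2$ private tests of members of $I$ lie in the other cells. Call these tests the *targets* of $I$. No cell contains more than $2\zeta qm$ targets.

*Step 4: Excluding the candidates.* Condition on templates and words of $\mathcal A$ for which the conclusions of Steps 1–3 hold. By Assumption 3, we may treat the new words as independent and uniform, at the cost of a factor $2^i$.

Suppose first that $i\le\alpha_0k$. The new codewords must cover every target. They have at most $i\Delta$ letters, and each hits a target with probability at most $2\zeta m$. The candidate therefore has union $Y$ with probability at most

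$$2^i\,2^{i\Delta}(2\zeta m)^{\eta i\Delta/2}\le2^{-6i\Delta}.$$

By (2), there are at most $k^i(\Gamma+1)^i\le2^{4i\Delta}$ such candidates. The sum over $i\ge1$ is $o(1/K)$.

Now suppose $i>\alpha_0k$. In each cell $c$, the new codewords must leave exactly the $b_c$ negative tests uncovered among the $a_c$ tests of $c\setminus Y_I$. The law of their rows is invariant under permutations of the tests within cells. By (13), the candidate has union $Y$ with probability at most

$$2^i\prod_c\binom{a_c}{b_c}^{-1}\le2^{i-(\alpha-\xi)n}.$$

By (2), the number of such candidates is at most $2^k(e\Gamma/i)^i\le2^{\alpha n/(1+\varepsilon')+o(n)}$. Since $\alpha\varepsilon'/(1+\varepsilon')\ge2\xi$, their total contribution is $e^{-\Omega(n)}$.

All the exceptional probabilities sum to $o(K_0/K)$. ∎

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, 1943.

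[2] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, "Optimal group testing," arXiv:1911.02287.

[3] A. Cohen, A. Cohen and O. Gurewitz, "Secure group testing," arXiv:1607.04849.

[4] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[5] A. Cohen, A. Cohen, S. Jaggi and O. Gurewitz, "Secure adaptive group testing," arXiv:1801.04735.

[6] M. Gonen, M. Langberg and A. Sprintson, "On subset retrieval and group testing problems with differential privacy constraints," arXiv:2501.13278.

[7] U. Maurer and S. Wolf, "Information-theoretic key agreement: From weak to strong secrecy for free," *EUROCRYPT*, 2000.

[8] M. Wiese and H. Boche, "Strong secrecy for multiple access channels," arXiv:1209.4557.

[9] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Labs Tech. J.*, 1984.

[10] B. Ghazi, R. Kumar, P. Manurangsi and R. Pagh, "Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead," *ICML*, 2020.

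[11] O. Johnson, M. Aldridge and J. Scarlett, "Performance of group testing algorithms with near-constant tests per item," *IEEE Trans. Inf. Theory*, 2019.

[12] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, "Information-theoretic and algorithmic thresholds for group testing," arXiv:1902.02202.

[13] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inf. Theory*, 2019.

[14] M. R. Bloch and J. N. Laneman, "Strong secrecy from channel resolvability," arXiv:1105.5419.
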